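# The Value of Informing Decision-Makers About Resources They Cannot Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-agent maximum coverage problem, an agent's utility involves only the resources it is able to cover. Suppose that every agent knows the realized values of those resources and that the agents act simultaneously. We ask how much an operator can still gain by revealing the other values. When values are independent, the other values neither enter the agent's utility nor predict the values that do. Nevertheless, for actions of at most $k$ resources, the largest possible gain in equilibrium welfare is a factor $\Theta(\sqrt{k/\log k})$. If instead at most $d$ agents can cover each resource, the largest gain lies between $\Omega(\sqrt{\log d}/\log\log d)$ and $O(\sqrt{\log d/\log\log d})$ for independent values, and is $\Theta(\sqrt d)$ for correlated values. The bounds hold for best- and worst-case equilibria under every utility rule with $f(1)=1$ and $0\le f(x)\le 1/x$.

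## I. Introduction

Distributed architectures are attractive because each component can act on what it senses nearby. In maximum coverage problems, this principle is built into the agents' objectives: an agent is paid according to the values and loads of the resources it selects. When the values are known, such local objectives make every equilibrium a constant-factor approximation of the optimum [2], [3].

Ferguson, Paccagnan, and Marden [1] let the values be random and introduced the *value-of-informing*, the ratio of equilibrium welfare with and without a public signal. Their uninformed agents know only the prior. A signal therefore does two jobs: it tells an agent what its own options are worth, and it describes resources the agent could never cover. Their example of a large gain has a single agent and uses only the first job, which in many systems is already done by on-board sensors.

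This paper isolates the second job. We give each agent the exact value of every resource within its reach and ask what further informing is worth. With independent values, one might expect a constant factor. We find that *the gain is unbounded even for i.i.d. values*, and that its exact order for actions of size $k$ is $\sqrt{k/\log k}$. The cause is a selection effect. An option that looks good locally is disproportionately likely to lie in one of a few regions that look good to many agents.

The closest earlier result is due to Fujii [4], who compares strategies based on private types with the full-information optimum for monotone submodular welfare. With $n$ agents, the worst-case ratio is $1-1/e$ for independent types and $\Theta(1/\sqrt n)$ for correlated types. Agents with overlapping reach have correlated types even when resource values are independent, so that work bounds our gain only by $O(\sqrt n)$. For independent values we reduce this to $O(\sqrt{\log n/\log\log n})$, which is optimal up to a factor $O(\sqrt{\log\log n})$. We also show that no constant guarantee survives the overlap.

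The comparison of local and global views goes back at least to [5], and the limits of non-interactive allocation are studied in [6]. Constant-factor guarantees with little or no communication are known for stochastic vertex cover and matching [7]. A separate literature restricts which *actions* an agent observes [8], [9].

## II. Problem Formulation

### A. Maximum Coverage Problem

Let $\mathcal R$ be a finite set of resources with values $v\in\mathbb R_{\ge0}^{\mathcal R}$, and let $N=\{1,\dots,n\}$ be the agents. Agent $i$ selects $a_i$ from a nonempty family $\mathcal A_i\subseteq2^{\mathcal R}$. The welfare of an allocation is $W(a;v)=\sum_{r\in\cup_i a_i}v_r$.

The *reach* of agent $i$ is $R_i=\bigcup_{a_i\in\mathcal A_i}a_i$. The *action size* of the problem is the largest $|a_i|$. Its *degree* is the largest number of reaches containing one resource, which is at most $n$.

### B. Distributed Decision Making

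A utility rule $f$ gives agent $i$ the objective
$$U_i(a;v)=\sum_{r\in a_i}v_rf(|a|_r),$$
where $|a|_r$ counts the agents covering $r$. Call $f$ *admissible* if $f(1)=1$ and $0\le f(x)\le1/x$ for $x\ge 1$. This class contains the equal-share rule and both rules examined in [1], namely marginal contribution and Gairing's rule [2].

### C. Local Sensing and Information Signaling

The vector $v$ has a finitely supported prior $\mu_0$, called *independent* if it is a product over resources. We assume that $\mathrm{OPT}=\mathbb E[\max_aW(a;v)]$ is positive.

As in [1], a signaling policy $\Pi$ is a partition of the support, and the cell $\pi$ containing $v$ is announced. Our one change is that agent $i$ also observes $v_{R_i}=(v_r)_{r\in R_i}$. A strategy $\alpha_i$ maps $(v_{R_i},\pi)$ to an action, and all agents act simultaneously. We write $\overline W(\alpha)$ for expected welfare.

Let $\mathrm{BNE}(\Pi)$ be the set of pure Bayes–Nash equilibria. It is nonempty because $\mathbb E\sum_rv_r\sum_{x=1}^{|\alpha|_r}f(x)$ is a potential. Let $\Pi_0$ be the policy that reveals nothing and $\Pi_{\rm full}$ the one that reveals $v$. The optimistic and pessimistic values of informing locally sensing agents are
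$$\mathrm{VoI}^+(\Pi)=\frac{\max_{\alpha\in\mathrm{BNE}(\Pi)}\overline W(\alpha)}{\max_{\alpha\in\mathrm{BNE}(\Pi_0)}\overline W(\alpha)},\qquad
\mathrm{VoI}^-(\Pi)=\frac{\min_{\alpha\in\mathrm{BNE}(\Pi)}\overline W(\alpha)}{\min_{\alpha\in\mathrm{BNE}(\Pi_0)}\overline W(\alpha)}.$$
A statement about $\mathrm{VoI}^\pm$ applies to both.

## III. Main Results

Section III-A determines the order of the largest value-of-informing for independent priors in terms of the action size. Section III-B bounds it in terms of the degree. Section III-C shows that correlation makes the dependence on the degree exponentially stronger.

### A. Independent Values & Action Size

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every $k\ge2$.*

*(a) Suppose the prior is independent, the action size is at most $k$, and $f$ is admissible. Then, under any policy $\Pi$, every equilibrium $\alpha$ satisfies $\mathrm{OPT}\le C\sqrt{k/\ln k}\;\overline W(\alpha)$. In particular,*
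$$\mathrm{VoI}^\pm(\Pi)\le C\sqrt{k/\ln k}.$$

*(b) There is a problem with action size at most $k$ and i.i.d. values in $\{0,1\}$ in which, for every admissible $f$,*
$$\mathrm{VoI}^\pm(\Pi_{\rm full})\ge c\sqrt{k/\ln k}.$$

When actions are small, local sensing thus secures a constant fraction of the optimum, however many agents there are. When actions are large, remote information can be indispensable. The proof of (b) bounds the welfare of *all* strategies under $\Pi_0$, so no redesign of the utilities can replace the signal.

The proof uses three lemmas. The first is a Bayesian form of the valid-utility argument of [10], and it is the only place where equilibrium is used. Given an equilibrium $\alpha$, put $w=\overline W(\alpha)$ and let $y_r(v)$ indicate that $\alpha$ covers $r$ in state $v$. Define
$$y_{ir}=\mathbb E[y_r\mid v_{R_i}],\qquad b_i(v)=\max_{a_i\in\mathcal A_i}\sum_{r\in a_i}v_r(1-y_{ir}).$$
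The summands are nonnegative, so $b_i$ also bounds the corresponding sum over any subset of an action.

**Lemma 1.** *For any prior, policy, and admissible rule, every equilibrium satisfies $\sum_i\mathbb E b_i\le w$. Under $\Pi_{\rm full}$, it also satisfies $w\ge\mathrm{OPT}/2$.*

*Proof.* Since $xf(x)\le1$, the expected utilities sum to at most $w$. Since $f\ge0$ and $f(1)=1$, deviating to $a_i$ in state $v$ pays at least $\sum_{r\in a_i}v_r(1-y_r)$. A maximizer in $b_i$ can be chosen as a function of $v_{R_i}$, so it is an available deviation. This gives the first claim.

Under $\Pi_{\rm full}$, each agent can deviate to its action in an optimal allocation. Summing over agents gives $w\ge\mathrm{OPT}-w$. ∎

For an independent prior, every function $g(v)$ has an orthogonal Efron–Stein decomposition $g=\sum_{J\subseteq\mathcal R}g^J$ [11, Ch. 8]. The component $g^J$ depends only on $v_J$ and has mean zero in each coordinate of $J$. Moreover, $\mathbb E[g\mid v_B]=\sum_{J\subseteq B}g^J$. For $z\in\mathbb C$, define the noise operator
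$$T_zg=\sum_Jz^{|J|}g^J.$$
Let $T_z^{(r)}$ be the same operator on the coordinates other than $r$, with $v_r$ held fixed.

For $z\in[0,1]$ these operators describe resampling. Fix $B\subseteq\mathcal R$ and draw $\tilde v\sim\mu_0$. Put each element of $B$ into a set $K$ independently with probability $z$. Let $v$ equal $\tilde v$ on $K$ and be freshly drawn elsewhere. Averaging over $K$ gives, for all functions $g,h$,
$$\mathbb E[h(\tilde v)g(v)]=\mathbb E\big[g\;T_z\mathbb E[h\mid v_B]\big],\tag{1}$$
$$\mathbb E[\mathbf 1\{r\in K\}h(\tilde v)g(v)]=z\,\mathbb E\big[g\;T^{(r)}_z\mathbb E[h\mid v_B]\big]\qquad(r\in B).\tag{2}$$

The next lemma concerns beliefs about mutually exclusive events, each formed from a different view of the state. Such beliefs can sum to much more than one, but noise controls their second moment. Part (b) is used in Section III-B. Its proof uses the standard symmetrization technique associated with Bourgain [11, Ch. 10].

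**Lemma 2.** *Let the prior be independent. Let $h_1,\dots,h_m\ge0$ satisfy $\sum_jh_j\le1$, let $B_1,\dots,B_m\subseteq\mathcal R$, and put $Z=\sum_j\mathbb E[h_j\mid v_{B_j}]$.*

*(a) If $|B_j|\le\ell$ for all $j$, then $\mathbb E|T_zZ|^2\le(1+|z|^2)^\ell\,\mathbb EZ$ for all $z\in\mathbb C$.*

*(b) If $0\le z\le1/\sqrt2$, then $\mathbb E(T_zZ)^2\le m^{4z^2}\,\mathbb EZ$.*

*Proof.* Put $H_J=\sum_{j:J\subseteq B_j}h_j$. Then $Z^J=(H_J)^J$, so
$$\mathbb E|T_zZ|^2=\sum_J|z|^{2|J|}\,\|(H_J)^J\|_2^2.\tag{3}$$
Since $0\le H_J\le1$, we have $\|(H_J)^J\|_2^2\le\mathbb EH_J$. Thus (3) is at most $\sum_j(1+|z|^2)^{|B_j|}\mathbb Eh_j$, which proves (a).

For (b), draw independent states $v^+,v^-$. For $\varepsilon\in\{\pm1\}^{\mathcal R}$, let $v^\varepsilon$ take coordinate $r$ from $v^+$ or $v^-$ according to $\varepsilon_r$. With $\varepsilon$ uniform, define
$$\hat g(J)=\mathbb E_\varepsilon\Big[g(v^\varepsilon)\prod_{r\in J}\varepsilon_r\Big].$$
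The conditional mean of $\hat g(J)$ given $(v_J^+,v_J^-)$ is a signed average of the $2^{|J|}$ variables $g^J(v_J^\varepsilon)$. These are pairwise orthogonal and each has norm $\|g^J\|_2$. By Jensen's inequality,
$$\|g^J\|_2^2\le2^{|J|}\,\mathbb E\,\hat g(J)^2.$$
With $\rho=2z^2$, it follows that (3) is at most $\mathbb E\sum_J\rho^{|J|}\big(\sum_j|\hat h_j(J)|\big)^2$.

Fix $v^+,v^-$, and put $p_j=\hat h_j(\emptyset)$ and $p=\sum_jp_j\le1$. Indices with $p_j=0$ contribute nothing and are omitted. The Bonami–Beckner inequality [11, Ch. 9] states that
$$\sum_J\rho^{|J|}\hat g(J)^2\le\big(\mathbb E_\varepsilon|g(v^\varepsilon)|^{1+\rho}\big)^{2/(1+\rho)}\qquad(0\le\rho\le1).$$
For $g=h_j$ the right side is at most $p_j^{2/(1+\rho)}$. Using Cauchy–Schwarz, this bound, and concavity in turn,
$$\sum_J\rho^{|J|}\Big(\sum_j|\hat h_j(J)|\Big)^2
\le p\sum_j\frac1{p_j}\sum_J\rho^{|J|}\hat h_j(J)^2
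\le p\sum_jp_j^{\frac{1-\rho}{1+\rho}}\le p\,m^{2\rho}.$$
Since $\mathbb Ep=\mathbb EZ$, this proves (b). ∎

The last lemma is a standard kind of estimate: a polynomial bounded on a disk cannot be too small on a real interval unless it is also small at the center (compare [12]). We prove the version needed here.

**Lemma 3.** *Let $\delta>0$ and $L\ge1$. If a polynomial $F$ satisfies $|F(0)|\ge1/2$ and $|F(z)|\le L$ for all complex $|z|\le44\delta$, then*
$$\frac1\delta\int_\delta^{2\delta}|F(z)|\,dz\ge(4L)^{-5}.$$

*Proof.* Rescale so that $\delta=1$, and set $m=\lceil\log_2(2L)\rceil$. Let $Q$ consist of the terms of $F$ of degree below $m$. Cauchy's estimates give $|F-Q|\le2L\cdot22^{-m}$ on $[0,2]$.

For $x\in[1,1+1/m]$, interpolate $Q$ at the nodes $x_j=x+j/m$, $0\le j<m$. The absolute values of the Lagrange weights at zero sum to at most
$$\sum_{j=0}^{m-1}\frac{(2m)^{m-1}}{j!\,(m-1-j)!}=\frac{4^{m-1}m^m}{m!}\le\frac{11^m}4.$$
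Hence $\frac12\le|Q(0)|\le\frac{11^m}4\max_j|F(x_j)|+\frac14$, and so $\sum_j|F(x_j)|\ge11^{-m}$. Integrating over $x$ gives
$$\int_1^2|F|\ge 11^{-m}/m\ge32^{-m}\ge(4L)^{-5}.\qquad∎$$

*Proof of Theorem 1.*

*Upper bound.* For each state, fix an optimal allocation and credit each covered resource to one agent covering it. This gives disjoint sets $S_i(v)$, each contained in an action of agent $i$, with
$$\mathrm{OPT}=\sum_i\mathbb E\sum_{r\in S_i}v_r.$$

For $\ell\ge1$, let $P_i(v)$ consist of the $\ell$ most valuable resources of $S_i(v)$, with ties broken in a fixed order. Let $\theta_i(v)$ be the least value among them. If $|S_i(v)|<\ell$, set $P_i(v)=\emptyset$ and $\theta_i(v)=0$. Put $M_\ell=\ell\sum_i\mathbb E\theta_i$. The resources of ranks $\ell,\dots,2\ell-1$ each have value at most $\theta_i$, so
$$\mathrm{OPT}\le\sum_{j\ge0:\,2^j\le k}M_{2^j}.$$
We will show that $M_1\le48w$, and that $M_\ell=O(\sqrt{\ell/\ln\ell})\,w$ for $\ell$ above an absolute constant. The remaining $\ell$ are handled by $M_\ell\le\ell M_1$. Summing over powers of two then proves (a).

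Fix $\ell$ and write $M=M_\ell$. We compare the equilibrium with a *planted* state, a device familiar from proofs of the spread lemma [13]. For agent $i$ and $z\in[0,1]$, perform the following experiment.

1. Draw $\tilde v\sim\mu_0$.
2. Put each element of $P_i(\tilde v)$ into $K$ independently with probability $z$.
3. Let $v$ equal $\tilde v$ on $K$ and be freshly drawn elsewhere.

Write $\mathbb E_{i,z}$ and $\mathbb P_{i,z}$ for this experiment. Here $v$ need not have law $\mu_0$, because $K$ depends on $\tilde v$. Define
$$\theta=\theta_i(\tilde v),\qquad X=\sum_{r\in K}y_{ir}(v),\qquad\Delta(z)=\sum_i\mathbb E_{i,z}[\theta X].$$
Thus $\Delta(z)$ measures how much planted value the agents believe to be already covered. We bound it from both sides.

*Step 1: an upper bound on $\Delta$.* With the convention $0/0=0$, put
$$Z_r=\sum_i\sum_{S\ni r,\,|S|=\ell}\mathbb E\Big[\frac{\theta_i}{v_r}\mathbf 1\{P_i=S\}\,\Big|\,v_S\Big].$$
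Apply (2) with $B=S$, $h=\theta_i\mathbf 1\{P_i=S\}$, and $g=y_{ir}$. Only sets $S\subseteq R_i$ contribute, so the factor multiplying $y_{ir}$ is a function of $v_{R_i}$. We may therefore replace $y_{ir}$ by $y_r$, obtaining
$$\Delta(z)=z\sum_r\mathbb E\big[v_ry_r\,T_z^{(r)}Z_r\big].$$

The sets $P_i$ are disjoint and $\theta_i\le v_r$ for $r\in P_i$. Hence the functions being conditioned in $Z_r$ sum to at most one. Lemma 2(a) applies for each fixed $v_r$, with sets of size $\ell-1$. Also, $\sum_r\mathbb E[v_rZ_r]=M$ and $\sum_r\mathbb E[v_ry_r]=w$. Cauchy–Schwarz now gives
$$\Delta(z)\le z(1+z^2)^{(\ell-1)/2}\sqrt{wM}.\tag{4}$$

*Step 2: planted resources must often appear covered.* Fix $\lambda>0$. For each $i$ and $t>0$, define the following probabilities under $\mu_0$:
$$q=q_i(t)=\mathbb P(\theta_i>t),\qquad\beta=\beta_i(t)=\mathbb P(b_i>\lambda t).$$
By the definition of $M$ and Lemma 1,
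$$\sum_i\int_0^\infty q_i(t)\,dt=\frac M\ell,\qquad\sum_i\int_0^\infty\beta_i(t)\,dt\le\frac w\lambda.\tag{5}$$

The set $K$ is contained in an action of agent $i$. If $\theta>t$, then $v_r>t$ on $K$, so $b_i(v)\ge t(|K|-X)$. Consequently,
$$\theta>t\ \text{ and }\ b_i(v)\le\lambda t\quad\Longrightarrow\quad X\ge|K|-\lambda.\tag{6}$$

For $q>0$, let $Z=\sum_{|S|=\ell}\mathbb E[\mathbf 1\{\theta_i>t,\,P_i=S\}\mid v_S]$, which has mean $q$. Define the polynomial
$$F(z)=1-q^{-1}\,\mathbb E\big[\mathbf 1\{b_i>\lambda t\}\,T_zZ\big].$$
Applying (1) to each $S$ shows that
$$F(z)=\mathbb P_{i,z}\big(b_i(v)\le\lambda t\mid\theta>t\big)\qquad(0\le z\le1).$$
In particular, $F\ge0$ on $[0,1]$ and $F(0)=1-\beta$. Cauchy–Schwarz and Lemma 2(a) give
$$|1-F(z)|\le\sqrt{\beta/q}\,(1+|z|^2)^{\ell/2}\qquad(z\in\mathbb C).\tag{7}$$

Below we use the following consequence of the arithmetic–geometric mean inequality:
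$$M\le Aw+B\sqrt{wM}\quad\Longrightarrow\quad M\le(2A+B^2)w.\tag{8}$$

*Step 3: the case $\ell=1$.* Take $z=1$ and $\lambda=1/2$. If $q>0$ and $\beta\le q/8$, then (7) gives $F(1)\ge1/2$. By (6),
$$\mathbb E_{i,1}[X\mathbf 1\{\theta>t\}]\ge(q-8\beta)/4.$$
In all other cases this inequality holds because its right side is nonpositive. Integrate over $t$ and sum over $i$. By (4) and (5), $(M-16w)/4\le\sqrt{wM}$. Now (8) gives $M_1\le48w$.

*Step 4: large $\ell$.* Set
$$\delta=\sqrt{\frac{\ln\ell}{10^5\,\ell}},\qquad\lambda=\frac{\delta\ell}4,\qquad\gamma=2^{-16}\ell^{-1/20}.$$
Suppose $q>0$ and $\beta\le q/2$. Then $F(0)\ge1/2$, and for $|z|\le44\delta$ inequality (7) gives
$$|F(z)|\le2e^{968\delta^2\ell}\le2\ell^{1/100}.$$
By Lemma 3, the average of $F$ over $[\delta,2\delta]$ is at least $2\gamma$.

Given $\theta>t$, the size $|K|$ is binomial with parameters $\ell$ and $z$. For $z\in[\delta,2\delta]$, the Chernoff bound gives
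$$\mathbb P_{i,z}(|K|<2\lambda\mid\theta>t)\le e^{-\delta\ell/8}\le\gamma,$$
provided $\ell$ exceeds an absolute constant. So (6) yields
$$\frac1\delta\int_\delta^{2\delta}\mathbb E_{i,z}[X\mathbf 1\{\theta>t\}]\,dz\ge\gamma\lambda(q-2\beta).$$
Again, this is trivial when $q=0$ or $\beta>q/2$. Integrating over $t$, summing over $i$, and using (4) and (5), we obtain
$$\gamma\Big(\frac{\delta M}4-2w\Big)\le\frac1\delta\int_\delta^{2\delta}\Delta(z)\,dz\le2\delta\,\ell^{1/100}\sqrt{wM}.$$
By (8),
$$M_\ell\le\Big(\frac{16}\delta+2^{38}\ell^{3/25}\Big)w=O\big(\sqrt{\ell/\ln\ell}\big)\,w.$$
This completes the proof of (a).

*Lower bound.* For bounded $k$, one agent with one resource suffices after decreasing $c$. Assume from now on that $k$ is large.

Let $n=4(2k^2)^k$. There are $n$ agents and $n$ disjoint *blocks* of $2k^2$ resources. Each resource independently has value $1$ with probability $1/k$ and value $0$ otherwise. Agent $i$ has one action $a_{ij}$ for each block $j$, consisting of $k$ resources of that block. Let $X_j$ be the total value of block $j$, so that $\mathbb EX_j=2k$.

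We first bound the welfare of any joint strategy under $\Pi_0$, for any choice of the sets $a_{ij}$. Put $t=3\sqrt{k\ln k}$, and call block $j$ *rich* if $X_j\ge2k+t$. By the Chernoff bound, this has probability at most $e^{-t^2/(6k)}=k^{-3/2}$. Since $\mathbb EX_j^2\le9k^2$, Cauchy–Schwarz bounds the expected total value of all rich blocks by $3nk^{1/4}$.

Now condition on $v_{R_i}$. This determines the block $j$ that agent $i$ selects and the value $Y\le k$ of $a_{ij}$. The agent sees no other resource of that block, so $X_j-Y$ is conditionally binomial with mean $2k-1$. If $Y\ge2t+1$, the block can fail to be rich only if this binomial variable is more than $t$ below its mean. That has probability at most $e^{-t^2/(4k)}=k^{-9/4}$.

Each agent therefore covers expected value at most $2t+2$ in blocks that are not rich. Hence
$$\overline W(\alpha)\le n(3k^{1/4}+2t+2)\le7n\sqrt{k\ln k}.\tag{9}$$

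Next, choose the sets $a_{ij}$ uniformly and independently of one another and of $v$. Since $\mathbb P(X_j<k)\le e^{-k/4}$, Markov's inequality shows that, with probability at least $1-4e^{-k/4}$, at least $3n/4$ blocks have $X_j\ge k$. Fix such a state. In each of these blocks, $a_{ij}$ has value $k$ with probability at least $(2k^2)^{-k}=4/n$.

Process agents $1,\dots,n/2$ in order, assigning each an action of value $k$ in an unused block whenever possible. Each agent has at least $n/4$ unused blocks with $X_j\ge k$. It therefore succeeds with conditional probability at least $1-1/e$. Averaged over the sets $a_{ij}$, the value of $\mathrm{OPT}$ is at least
$$(1-4e^{-k/4})(1-1/e)\,nk/2\ge nk/4.$$

Fix sets for which $\mathrm{OPT}\ge nk/4$. By Lemma 1, every equilibrium under $\Pi_{\rm full}$ has welfare at least $nk/8$. Together with (9), this gives $\mathrm{VoI}^\pm(\Pi_{\rm full})\ge\frac1{56}\sqrt{k/\ln k}$. ∎

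### B. Independent Values & Degree

The construction above uses very many agents. The next theorem shows that this is unavoidable: with independent values, a large gain requires a very large degree, whatever the action size.

**Theorem 2.** *Let $d\ge3$. Suppose the prior is independent, the degree is at most $d$, and $f$ is admissible. Then, under any policy $\Pi$, every equilibrium $\alpha$ satisfies*
$$\frac{\mathrm{OPT}}{\overline W(\alpha)}\le9\sqrt{\frac{\ln d}{\ln\ln d}},$$
*and the same bound holds for $\mathrm{VoI}^\pm(\Pi)$.*

*Conversely, there is an absolute constant $c'>0$ such that, for all large $d$, some problem with at most $d$ agents and i.i.d. values satisfies*
$$\mathrm{VoI}^\pm(\Pi_{\rm full})\ge c'\frac{\sqrt{\ln d}}{\ln\ln d}$$
*for every admissible $f$.*

Both bounds therefore also hold when $d$ bounds the number of agents. The proof modifies the usual deviation for Bayesian games, in which an agent samples what it cannot see and plays its part of the resulting optimum (see, e.g., [14]). Here the agent also resamples most of what it *can* see. This weakens the correlation between different agents' choices.

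*Proof of Theorem 2.* Use the sets $S_i$ from the previous proof, and fix $0<z\le1/\sqrt2$. For agent $i$, take the coupling $(\tilde v,K,v)$ of (2) with the fixed set $B=R_i$. Then $v\sim\mu_0$ and
$$b_i(v)\ge\sum_{r\in S_i(\tilde v)\cap K}v_r\big(1-y_{ir}(v)\big).$$
Put
$$Z_r=\sum_{i:\,r\in R_i}\mathbb P(r\in S_i\mid v_{R_i}).$$
Take expectations using (2), replace $y_{ir}$ by $y_r$ as in Step 1, and apply Lemma 1. This gives
$$w\ge z\sum_r\mathbb E\big[v_r(1-y_r)\,T_z^{(r)}Z_r\big].$$

The operator $T_z^{(r)}$ preserves the mean given $v_r$, so
$$\sum_r\mathbb E[v_rT_z^{(r)}Z_r]=\sum_r\mathbb E[v_rZ_r]=\mathrm{OPT}.$$
Each $Z_r$ has at most $d$ terms, and the events $\{r\in S_i\}$ are disjoint. Lemma 2(b), applied for each fixed $v_r$, and Cauchy–Schwarz give
$$w\ge z\Big(\mathrm{OPT}-\sqrt{d^{4z^2}\,w\,\mathrm{OPT}}\Big).$$
By (8), $\mathrm{OPT}\le(2/z+d^{4z^2})w$. With $z^2=\ln\ln d/(16\ln d)$, the factor is
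$$8\sqrt{\frac{\ln d}{\ln\ln d}}+(\ln d)^{1/4}\le9\sqrt{\frac{\ln d}{\ln\ln d}}.$$

For the converse, use the construction in Theorem 1(b) with $k=\lfloor\ln d/(3\ln\ln d)\rfloor$. For large $d$, it has $\ln n\le3k\ln k\le\ln d$, and $\sqrt{k/\ln k}=\Omega(\sqrt{\ln d}/\ln\ln d)$. ∎

### C. Correlated Values

Without independence, bounding the action size gives no protection, and the dependence on the degree becomes polynomial.

**Theorem 3.** *Let $d\ge2$. For any prior, any problem of degree at most $d$, any admissible $f$, and any policy $\Pi$,*
$$\mathrm{VoI}^\pm(\Pi)\le\sqrt d+2.$$
*Moreover, there is a problem of degree $d$ and action size one, with correlated values in $\{0,1\}$, in which $\mathrm{VoI}^\pm(\Pi_{\rm full})\ge\sqrt d/8$ for every admissible $f$.*

For this model, the upper bound replaces the number of agents in Fujii's $O(\sqrt n)$ bound [4] by the degree. The lower bound adapts the hidden-item construction of [6]. The additional difficulty is that a valuable resource is visible to every agent that can reach it.

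*Proof of Theorem 3.*

*Upper bound.* Fix an equilibrium and put $q_{ir}=\mathbb P(r\in S_i\mid v_{R_i})$. Since $S_i$ is always contained in an action, $\sum_rv_rq_{ir}(1-y_{ir})\le b_i$. Lemma 1 and the degree bound give
$$\sum_i\sum_{r\in R_i}\mathbb E[v_rq_{ir}(1-y_{ir})]\le w,\qquad\sum_i\sum_{r\in R_i}\mathbb E[v_ry_{ir}]\le dw.$$
Bounding a conditional covariance by the product of standard deviations gives
$$\mathbb E[\mathbf 1\{r\in S_i\}(1-y_r)\mid v_{R_i}]\le q_{ir}(1-y_{ir})+\sqrt{q_{ir}(1-y_{ir})\,y_{ir}}.$$
Multiply by $v_r$, sum over $i$ and $r\in R_i$, and take expectations. The left side is at least $\mathrm{OPT}-w$. By Cauchy–Schwarz, the right side is at most $w+\sqrt d\,w$. Thus $\mathrm{OPT}\le(\sqrt d+2)w$.

*Lower bound.* Let $s=\lceil\sqrt d\,\rceil\ge2$. Form a $d$-uniform hypergraph $H$ whose vertices are the grid $\{1,\dots,d\}^s$ and a set $D$ of $d-1$ extra points. Its edges are the $sd^{s-1}$ axis-parallel lines and one *private* edge $D\cup\{u\}$ for each grid point $u$.

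Take $n=d^s+d-1$ agents. The resources are all $d$-subsets of $N$, and an agent may select any one resource containing it. Draw a uniformly random bijection $\sigma$ from the vertices of $H$ to $N$. A resource has value $1$ if it is the image of an edge and value $0$ otherwise. Covering all private edges shows that $\mathrm{OPT}\ge d^s$.

Condition on $i=\sigma(u)$ for a grid point $u$. The $s+1$ edges through $u$ pairwise meet only in $u$. Every permutation of these edges is therefore induced by a permutation of the vertices that fixes $u$. Composing $\sigma$ with this vertex permutation changes neither its conditional law nor $v_{R_i}$. So, under $\Pi_0$, agent $i$ selects its private edge with probability at most $1/(s+1)$.

The lines have total value $sd^{s-1}$, and the agents in $\sigma(D)$ cover value at most $d-1$. Every joint strategy under $\Pi_0$ therefore has expected welfare at most
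$$sd^{s-1}+(d-1)+\frac{d^s}{s+1}\le\frac{4d^s}{\sqrt d}.$$
By Lemma 1, every equilibrium under $\Pi_{\rm full}$ has welfare at least $d^s/2$. ∎

## IV. Conclusion and Future Work

Agents that know every value in their own objectives can still benefit greatly from being informed. For independent values and admissible utility rules, the largest benefit has order $\sqrt{k/\log k}$ in the action size and grows as $(\log d)^{1/2+o(1)}$ in the degree. For correlated values it has order $\sqrt d$, even when each agent selects a single resource.

The two bounds in Theorem 2 differ by a factor of order $\sqrt{\log\log d}$, and we do not know the exact order there. The constants in Theorem 1 have not been optimized. A further question is how short a public message can be while still recovering a constant fraction of the optimum for locally sensing agents.

## References

[1] B. L. Ferguson, D. Paccagnan, and J. R. Marden, "The cost of informing decision-makers in multi-agent maximum coverage problems with random resource values," arXiv:2306.12603, 2023.

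[2] M. Gairing, "Covering games: Approximation through non-cooperation," *WINE*, 2009.

[3] V. Ramaswamy, D. Paccagnan, and J. R. Marden, "Multiagent maximum coverage problems: The trade-off between anarchy and stability," arXiv:1710.01409.

[4] K. Fujii, "The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare," arXiv:2506.02655, 2025.

[5] C. H. Papadimitriou and M. Yannakakis, "On the value of information in distributed decision-making," *PODC*, 1991.

[6] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," *STOC*, 2014; arXiv:1311.4721.

[7] K. Censor-Hillel, A. Dudeja, and G. Giakkoupis, "Distributed stochastic graph algorithms," arXiv:2605.21248, 2026.

[8] B. Gharesifard and S. L. Smith, "Distributed submodular maximization with limited information," arXiv:1706.04082.

[9] V. Singh and P. N. Brown, "Deriving the pure price of anarchy for networked resource allocation games," arXiv:2609.12077, 2026.

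[10] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," *FOCS*, 2002.

[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, 1999.

[13] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," arXiv preprint, 2022.

[14] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," *STOC*, 2013; arXiv:1211.1325.
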